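# THE OPTIMAL ORDER OF DETERMINISTIC SPLITTING ALGORITHMS FOR NONEXPANSIVE SEMIGROUPS GENERATED BY A SUM OF BOUNDED MONOTONE OPERATORS IS TWO THIRDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a solution of $u'+M_1u+\dots+M_mu\ni0$ in a Hilbert space can be computed when the maximal monotone operators $M_i$ are available only separately. We assume that $u$ is Lipschitz and that the individual terms are square integrable along $u$. This is automatic for operators with bounded range. A damped Peaceman–Rachford scheme then has error $O(n^{-2/3})$ after $n$ steps on a fixed time interval, while the classical product of resolvents has order at most $1/2$. For $m\ge2$ and in infinite dimension, no deterministic algorithm has a better order. This holds even for the gradient flow of two Lipschitz convex functions, and even if the exact semigroups of the summands and their Cesàro means may be used. For fixed $m$, the two bounds agree up to constants in all parameters.

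**Keywords:** nonexpansive semigroup, maximal monotone mapping, resolvent operator, nonlinear Trotter formula, Peaceman–Rachford scheme, oracle complexity.

**Mathematics Subject Classification:** 47H20, 47H05, 65J08, 65Y20.

## 1. INTRODUCTION

In what follows $H$ is a real Hilbert space and $M_1,\dots,M_m:H\to2^H$ are maximal monotone mappings. For a maximal monotone $M$ we write $J_{M,\lambda}=(I+\lambda M)^{-1}$ for its resolvent and $\{T_M(t):t\ge0\}$ for the nonexpansive semigroup generated by $-M$.

We consider the *evolution problem*

$$u'(t)+M_1u(t)+\dots+M_mu(t)\ni0,\quad 0\le t\le\tau,\qquad u(0)=x. \tag{1.1}$$

It is said to be *of class* $\mathscr A(\tau,L,G)$ if there are an $L$-Lipschitz function $u:[0,\tau]\to H$ with $u(0)=x$ and functions $w_i\in L^2(0,\tau;H)$ such that

$$w_i(t)\in M_iu(t),\quad u'(t)+\sum_{i=1}^mw_i(t)=0\ \text{ a.e.},\qquad \int_0^\tau\|w_i\|^2dt\le\tau G^2. \tag{1.2}$$

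By monotonicity $u$ is unique. If $M=M_1+\dots+M_m$ is maximal monotone, then $u(t)=T_M(t)x$. No continuity of $u'$ or of the $w_i$ is required.

**Special Case**

If $M_i=\partial f_i$, where the $f_i:H\to\mathbb R$ are convex and $G$-Lipschitz, then (1.1) is the gradient flow of $f_1+\dots+f_m$. It is of class $\mathscr A(\tau,mG,G)$ for every $x$ (Proposition 2.3).

Liu, Chang and Zuo [12] gave an algorithm for a common solution of a system of equilibrium problems, an inclusion problem and the fixed point problem of a semigroup. Each equilibrium or inclusion problem enters through its own resolvent. The semigroup enters through the means $\frac1t\int_0^tT(s)x\,ds$, which are taken as given. We ask what the orbits and their means cost when the generator, too, is known only through its separate parts.

The classical tool is the nonlinear Trotter formula, for instance

$$u(\tau)=\lim_{n\to\infty}(J_{M_2,\tau/n}J_{M_1,\tau/n})^nx. \tag{1.3}$$

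Convergence theorems for such products are due to Brezis and Pazy [5] and Kato and Masuda [10]. Lions and Mercier [11] treated the Peaceman–Rachford and Douglas–Rachford schemes. The order of (1.3) is at most $1/2$, even in the special case above (Example 3.5). The higher orders known to us need more structure, such as a Lipschitz summand [2], or a semilinear equation with a regular solution [9].

On the other hand, if the resolvent of the whole sum is available, the implicit Euler scheme has order $1/2$ in general [7] and order one for gradient flows [14, 17]. For a single linear operator in Hilbert space, the Crank–Nicolson scheme has order $2/3$ on the domain of the generator; see Gomilko and Tomilov [8], who refine [3].

The purpose of this paper is to find the best possible splitting method for (1.1). Let $m\ge2$, $0<L\le mG$ and $\dim H=\infty$. We prove that the least worst-case error on $\mathscr A(\tau,L,G)$ of a deterministic algorithm with $n$ queries is

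$$\tau\min\{L,\ L^{1/3}(G/n)^{2/3}\}, \tag{1.4}$$

up to factors depending only on $m$. Thus the order $1/2$ can be exceeded without smoothness. However, no splitting method recovers order one for gradient flows. Letting $G\to\infty$ shows that no uniform rate exists without a bound on the individual terms.

The scheme uses Pierra's product space [15], and its analysis uses the transportation formula of [6]. The lower bound uses a resisting oracle [13] and a chain whose links are divided between two functions, as in [1, 19]. Here the orbit depends on many chains, which an algorithm may explore in superposition. A determinant identity shows that most of them nevertheless remain unexplored.

## 2. PRELIMINARIES

The letters $c,C$ denote positive absolute constants, whose values may change from line to line.

**Definition 2.1.** A *query* specifies an index $i$, a number $\lambda>0$ and a point $v\in H$, and asks for one of the vectors

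$$J_{M_i,\lambda}v,\qquad T_{M_i}(\lambda)v,\qquad \frac1\lambda\int_0^\lambda T_{M_i}(s)v\,ds.$$

In the last two, $v$ is first projected onto $\overline{D(M_i)}$. A *deterministic splitting algorithm with $n$ queries* makes $n$ queries and outputs a point of $H$. Each query, and the output, is an arbitrary function of $x,\tau,L,G$ and the preceding answers.

**Proposition 2.2** ([4, 16]). *Let $M$ be maximal monotone.*

(a) *$T_M(t)v=\lim_{k\to\infty}J_{M,t/k}^kv$ for $v\in\overline{D(M)}$. If $v\in D(M)$, the orbit solves $u'+Mu\ni0$ a.e. and is Lipschitz with constant $\operatorname{dist}(0,Mv)$.*

(b) *If $M$ has bounded range, then $D(M)=H$, and $M+M'$ is maximal monotone for every maximal monotone $M'$.*

(c) *The pointwise extension of $M$ to $L^2(0,\tau;H)$ is maximal monotone.*

**Proposition 2.3.** *Suppose that all values of $M_2,\dots,M_m$ have norm at most $G$. Let $x\in D(M_1)$ and $L\ge\operatorname{dist}(0,\sum_iM_ix)$. Then (1.1) is of class $\mathscr A(\tau,L,L+(m-1)G)$. If the values of $M_1$ also have norm at most $G$, it is of class $\mathscr A(\tau,mG,G)$.*

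*Proof.* By Proposition 2.2, $M=\sum_iM_i$ is maximal monotone and $u=T_M(\cdot)x$ is $L$-Lipschitz. The sum of the extensions of the $M_i$ to $L^2(0,\tau;H)$ is also maximal monotone. It is contained in the extension of $M$, so the two coincide. Hence $-u'=\sum_iw_i$ with $w_i\in L^2$ and $w_i\in M_iu$ a.e. The stated bounds follow from the triangle inequality. □

We also need a standard property of the Lipschitz envelope.

**Lemma 2.4.** *Let $\varphi$ be a proper, convex, lower semicontinuous function with a minimizer, and let $\Lambda>0$. The function $\varphi^\Lambda(z)=\inf_y\{\varphi(y)+\Lambda\|z-y\|\}$ is convex and $\Lambda$-Lipschitz, and the following hold.*

(a) *If $w\in\partial\varphi(y)$ and $\|w\|\le\Lambda$, then $w\in\partial\varphi^\Lambda(y)$.*

(b) *Put $w_\mu=(v-J_{\partial\varphi,\mu}v)/\mu$. If $\mu$ is the least number in $[\lambda,\infty)$ with $\|w_\mu\|\le\Lambda$, then $J_{\partial\varphi^\Lambda,\lambda}v=v-\lambda w_\mu$.*

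*Proof.* Convexity and the Lipschitz bound follow from the definition. In (a) we have $\varphi^\Lambda(z)\ge\varphi(y)+\langle w,z-y\rangle$ for all $z$, with equality at $z=y$. If $\|w\|=\Lambda$, equality also holds at $y+tw$ for $t\ge0$, so $w$ is a subgradient there too.

In (b), $\mu$ exists because $w_\mu$ is continuous in $\mu$ and tends to zero. We have $w_\mu\in\partial\varphi(v-\mu w_\mu)$, and either $\mu=\lambda$ or $\|w_\mu\|=\Lambda$. In both cases $w_\mu\in\partial\varphi^\Lambda(v-\lambda w_\mu)$. □

## 3. MAIN RESULTS

We begin with the lemma that limits what an algorithm can learn. Let $E=\ell^2(\mathbb N_0;\mathbb R^r)$, and let $S(y_0,y_1,\dots)=(0,y_0,y_1,\dots)$. We identify $\mathbb R^r$ with the sequences supported at $0$. Identity (3.1) below is a form of the determinant formula for the characteristic function of a nilpotent contraction (cf. [18]).

**Lemma 3.1.** *Let $\mathscr K\subset E$ be a $d$-dimensional, $S^*$-invariant space of finitely supported sequences. Let $K>0$ and $q=e^{-1/K}$, and define $A:\mathscr K\to\mathbb R^r$ by $Ay=\sum_kq^{-k}y_k$. Then there is an orthogonal projection $\Pi$ on $\mathbb R^r$ of rank at most $3d/K$ such that*

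$$\|A^*\xi\|^2\le\frac{\|\xi\|^2}{q^{-2}-1},\qquad\forall\,\xi\in\ker\Pi.$$

*Proof.* Put $\omega=q^{-1}$, $N=S^*|_{\mathscr K}$ and $By=y_0$. Then $N$ is nilpotent and $A=B(I-\omega N)^{-1}$. With adjoints taken in $\mathscr K$, we have $B^*B=I-N^*N$, and therefore

$$(I-\omega N)^*(I-\omega N)+(\omega^2-1)B^*B=(\omega I-N)^*(\omega I-N).$$

Since $\det(I-\omega N)=1$ and $\det(\omega I-N)=\omega^d$, this gives

$$\det\big(I+(\omega^2-1)AA^*\big)=\det\big(I+(\omega^2-1)A^*A\big)=e^{2d/K}. \tag{3.1}$$

Let $\Pi$ be the spectral projection of $(\omega^2-1)AA^*$ for the eigenvalues greater than one. Its rank is at most $2d/(K\log2)\le3d/K$, and the required inequality holds on its kernel. □

**Theorem 3.2.** *Let (1.1) be of class $\mathscr A(\tau,L,G)$. For $h>0$ and $0<\eta\le1$, put $\bar x_0=x_0^{(1)}=\dots=x_0^{(m)}=x$ and*

$$\begin{cases} y_k^{(i)}=2J_{M_i,mh/2}\,x_k^{(i)}-x_k^{(i)},\\[2pt] \bar x_{k+1}=\dfrac1m\sum_{i=1}^my_k^{(i)},\\[6pt] x_{k+1}^{(i)}=\bar x_{k+1}-(1-\eta)\big(y_k^{(i)}-\bar x_{k+1}\big), \end{cases}\qquad i=1,\dots,m,\quad k\ge0. \tag{3.2}$$

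*Whenever $(k+1)h+h/\eta\le\tau$, we have*

$$\|\bar x_k-u(kh)\|\le C\Big(\frac{Lh}\eta+L\tau\eta^2+mG\sqrt{\tau h\eta}\Big). \tag{3.3}$$

*In particular, suppose that $1\le\Gamma:=mG/L\le n$, and take $\eta=(\Gamma^2n)^{-1/3}$ and $h=\tau/(n+1+\eta^{-1})$. Then*

$$\max_{0\le k\le n}\|\bar x_k-u(k\tau/n)\|\le C\tau L^{1/3}(mG/n)^{2/3}. \tag{3.4}$$

*The same bound holds for the distance between $\frac1n\sum_{k<n}\bar x_k$ and $\frac1\tau\int_0^\tau u(s)\,ds$.*

*Proof.* Give $H^m$ the inner product $\frac1m\sum_i\langle\cdot,\cdot\rangle$ and identify $H$ with the diagonal. Let $P$ be the projection onto the diagonal and $Q=I-P$. Put $\mathbf M=mM_1\times\dots\times mM_m$ and $W=(mw_1,\dots,mw_m)$. Then

$$W\in\mathbf Mu,\qquad PW=-u',\qquad \int_0^\tau\|W\|^2dt\le\tau m^2G^2.$$

For $X_j=(x_j^{(i)})_i$ and $Y_j=(y_j^{(i)})_i$, scheme (3.2) reads

$$\frac{X_j-Y_j}h\in\mathbf M\Big(\frac{X_j+Y_j}2\Big),\qquad X_{j+1}=\big(P-(1-\eta)Q\big)Y_j. \tag{3.5}$$

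The argument has four steps.

*Step 1. A smoothed solution lies almost in the graph of $\mathbf M$.*

Fix a smooth probability density $\rho$ with compact support in $(0,1)$, and put $\ell=h/\eta\ge h$. For $0\le t\le\tau-\ell$ define

$$U(t)=\int\rho(s)u(t+\ell s)\,ds,\qquad \widetilde W(t)=\int\rho(s)W(t+\ell s)\,ds,$$

$$\varepsilon(t)=\frac12\iint\rho(s)\rho(s')\big\langle u(t+\ell s)-u(t+\ell s'),\,W(t+\ell s)-W(t+\ell s')\big\rangle\,ds\,ds'.$$

Monotonicity gives $\varepsilon\ge0$. For $V\in\mathbf MZ$, averaging the inequality $\langle Z-u,V-W\rangle\ge0$ gives

$$\langle Z-U(t),V-\widetilde W(t)\rangle\ge-\varepsilon(t). \tag{3.6}$$

Since $u$ lies on the diagonal, $W$ may be replaced by $PW=-u'$ in the definition of $\varepsilon$. Hence

$$\varepsilon(t)=-\frac14\frac d{dt}\iint\rho(s)\rho(s')\|u(t+\ell s)-u(t+\ell s')\|^2ds\,ds',$$

and $\int_0^{\tau-\ell}\varepsilon\,dt\le L^2\ell^2/4$. By averaging over $t_0\in[0,h]$, we can choose a grid $t_j=t_0+jh$ with

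$$h\sum_{j<k}\varepsilon(t_j)\le L^2\ell^2/4. \tag{3.7}$$

The assumption on $k$ ensures that $t_k\le\tau-\ell$.

*Step 2. The defects of the smoothed solution.*

Put $\widetilde X_j=U(t_j)+\frac h2\widetilde W(t_j)$ and $\widetilde Y_j=U(t_j)-\frac h2\widetilde W(t_j)$. Since $P\widetilde W=-U'$, we have

$$\big(P-(1-\eta)Q\big)\widetilde Y_j-\widetilde X_{j+1}=a_j+b_j,$$

where

$$a_j=U(t_j)-U(t_{j+1})+\tfrac h2\big(U'(t_j)+U'(t_{j+1})\big),\qquad b_j=\tfrac h2Q\big((1-\eta)\widetilde W(t_j)-\widetilde W(t_{j+1})\big).$$

The term $a_j$ is the error of the trapezoidal rule, and $\|U'''\|\le CL\ell^{-2}$. Therefore

$$\sum_{j<k}\|a_j\|\le Ckh^3L\ell^{-2}\le CL\tau\eta^2. \tag{3.8}$$

Next, $\|\widetilde W(t)\|+\ell\|\widetilde W'(t)\|\le C\ell^{-1}\int_t^{t+\ell}\|W\|$. By the Cauchy–Schwarz inequality,

$$\|b_j\|^2\le Ch^2\eta^2\ell^{-1}\int_{t_j}^{t_{j+1}+\ell}\|W\|^2dt.$$

Each time belongs to at most $3\ell/h$ of these intervals, so

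$$\eta^{-1}\sum_{j<k}\|b_j\|^2\le Ch\eta\,\tau m^2G^2. \tag{3.9}$$

*Step 3. Propagation of the error.*

Let $e_j=\|X_j-\widetilde X_j\|$ and $D_j=Y_j-\widetilde Y_j$. From (3.5) and (3.6) we obtain $\|D_j\|^2\le e_j^2+2h\varepsilon(t_j)$. Moreover,

$$X_{j+1}-\widetilde X_{j+1}-a_j=PD_j+\big(b_j-(1-\eta)QD_j\big).$$

The two terms on the right are orthogonal. By convexity, the squared norm of the second is at most $(1-\eta)\|QD_j\|^2+\eta^{-1}\|b_j\|^2$. This is where the damping is used. Thus

$$e_{j+1}\le\big(e_j^2+2h\varepsilon(t_j)+\eta^{-1}\|b_j\|^2\big)^{1/2}+\|a_j\|,$$

and by induction

$$e_k\le\Big(e_0^2+2h\sum_{j<k}\varepsilon(t_j)+\eta^{-1}\sum_{j<k}\|b_j\|^2\Big)^{1/2}+\sum_{j<k}\|a_j\|.$$

At the two ends of the grid we have

$$e_0\le2L\ell+Ch\ell^{-1/2}mG\sqrt\tau,\qquad \|P\widetilde X_k-u(kh)\|\le3L\ell.$$

Since $h\ell^{-1/2}=\sqrt{h\eta}$ and $\bar x_k=PX_k$, estimates (3.7)–(3.9) yield (3.3).

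*Step 4. Choice of the parameters.*

For the stated $h$ and $\eta$, (3.3) applies to all $k\le n$. As $h\le\tau/n$ and $\Gamma\ge1$, each of its three terms is at most $L\tau(\Gamma/n)^{2/3}$. Also $|k\tau/n-kh|\le\tau-nh\le2\ell$. This proves (3.4). Finally, the Riemann sum $\frac1n\sum_{k<n}u(k\tau/n)$ is within $L\tau/n$ of the mean of $u$. □

**Theorem 3.3.** *Let $\dim H=\infty$, $m=2$, $x=0$, $\tau>0$ and $0<L\le G$. For every deterministic splitting algorithm with $n\ge1$ queries there are convex $G$-Lipschitz functions $f_1,f_2:H\to\mathbb R$ with the following property. For $M_i=\partial f_i$, problem (1.1) is of class $\mathscr A(\tau,L,G)$, and the output of the algorithm is at distance at least*

$$c\,\tau\min\{L,\ L^{1/3}(G/n)^{2/3}\}$$

*from both $u(\tau)$ and $\frac1\tau\int_0^\tau u(s)\,ds$.*

*Proof.* In this proof put $\Gamma=G/L\ge1$ and $\Lambda=3\Gamma$. It suffices to take $\tau=1$ and construct $\Lambda$-Lipschitz functions with a $1$-Lipschitz solution and error at least $c\min\{1,(\Gamma/n)^{2/3}\}$. Indeed, replacing $f_i(z)$ by $\frac{L^2\tau}9f_i(\frac{3z}{L\tau})$ replaces $u(t)$ by $\frac{L\tau}3u(t/\tau)$, and queries to the two problems correspond by rescaling.

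Set

$$r=\big\lceil10^6\max\{1,n/\Gamma\}^{2/3}\big\rceil,\qquad K=\Gamma\sqrt r,\qquad q=e^{-1/K},$$

$$R^2=\frac1{24r^3},\qquad \gamma=rR^2=\frac1{24r^2},\qquad \delta=R\sqrt{\frac{1-q^2}2}.$$

We answer the queries with a fixed pair of functions, and afterwards change one of them away from the region explored. There are six steps.

*Step 1. The provisional functions.*

Let $F$ be a copy of $H$. We work in $\mathbb H=\mathbb R\times E\times E\times F$, with points $z=(\theta,y',y'',\phi)$. Let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$, let $e_0=0$, and let $\Delta=\operatorname{conv}\{e_0,\dots,e_r\}$. Put

$$c_j=-\frac jr+\frac{j^2}{4r^2},\qquad 0\le j\le r.$$

Define $f(z)=\sum_{j=1}^rc_jp_j$ if

$$\theta=\sum_{j=1}^r\frac jr\,p_j\quad\text{and}\quad y'=qSy''+\delta p\qquad\text{for some }p\in\Delta, \tag{3.10}$$

and $f(z)=+\infty$ otherwise. The vector $p=y_0'/\delta$ is determined by $z$. Let $g$ be the indicator function of the subspace $V=\{y'=y''\}$. Both functions are proper, convex and lower semicontinuous. The point $(1,\delta e_r,0,0)$ minimizes $f$.

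Consider the mutually orthogonal closed subspaces

$$N_0=\mathbb R\times\mathbb R^r\times\{0\}\times\{0\},\qquad N_1=\{(0,qSy,y,\phi):y\in E,\ \phi\in F\}.$$

The domain of $f$ lies in $N_0\oplus N_1$, and $f$ is invariant under translations in $N_1$. Hence, for every $v=(\theta,y',y'',\phi)\in\mathbb H$ and $\lambda>0$,

$$J_{\partial f,\lambda}v\in N_0+P_{N_1}v,\qquad P_{N_1}v=(0,qSy,y,\phi),\qquad y=\frac{qS^*y'+y''}{1+q^2}. \tag{3.11}$$

*Step 2. Answering the queries.*

We maintain a finite-dimensional space $\mathscr Z=\mathbb R\times\mathscr K\times\mathscr K\times F'$ and a linear isometry $\iota:\mathscr Z\to H$. The space $\mathscr K$ will be $S^*$-invariant and consist of finitely supported sequences. Initially $\mathscr K=\mathbb R^r$, $F'=\{0\}$, and $\iota$ is arbitrary.

If a query point is outside the range of $\iota$, add one dimension to $F'$ and extend $\iota$ so that its range contains that point. The query point is then $\iota v$ with $v\in\mathscr Z$.

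Suppose the query concerns $M_1$. The vector $y$ in (3.11) belongs to $\mathscr K$. Replace $\mathscr K$ by $\mathscr K+\mathbb R\,Sy$, which is again $S^*$-invariant, and extend $\iota$ isometrically. By (3.11), the subspace

$$\mathscr Z_v=N_0+\operatorname{span}\{v,P_{N_1}v\}\subset\mathscr Z$$

is invariant under all resolvents of $\partial f$. By Lemma 2.4(b) and Proposition 2.2(a), it is invariant under the resolvents, the semigroup and the means of $\partial f^\Lambda$. We return the image under $\iota$ of the answer for $\partial f^\Lambda$ at $v$.

If the query concerns $M_2$, we answer in the same way using $\partial g^\Lambda$. No enlargement of $\mathscr K$ is needed, because $J_{\partial g,\lambda}=P_V$ leaves $\mathscr Z$ invariant.

Finally, enlarge $F'$ so that the output also lies in $\iota\mathscr Z$, and extend $\iota$ to a linear isometry of $\mathbb H$ onto $H$. From now on we identify these two spaces. We have $\dim\mathscr K\le r+n$.

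*Step 3. The unexplored indices.*

Take $A$ and $\Pi$ from Lemma 3.1 for the final space $\mathscr K$, and put

$$\mathscr I=\{1\le j\le r-1:\ \Pi_{jj}\le\tfrac14,\ \Pi_{j+1,j+1}\le\tfrac14\}.$$

Since $K\ge10^3$ and $n\le10^{-9}Kr$, the number of indices in $\{0,\dots,r-1\}\setminus\mathscr I$ is at most

$$1+8\operatorname{tr}\Pi\le1+24(r+n)/K\le r/40. \tag{3.12}$$

Put $\xi_j=2(I-\Pi)(e_j+e_{j+1})$ for $j\in\mathscr I$, and $\xi_j=0$ otherwise. Since $|\Pi_{j,j+1}|^2\le\Pi_{jj}\Pi_{j+1,j+1}$, we have

$$\|\xi_j\|\le3,\qquad \langle\xi_j,e_j\rangle\ge1,\qquad \langle\xi_j,e_{j+1}\rangle\ge1,\qquad j\in\mathscr I. \tag{3.13}$$

*Step 4. The orbit.*

Put $\rho_j=(I-qS)^{-1}e_j=(e_j,qe_j,q^2e_j,\dots)$ and $\zeta_j=(0,\delta\rho_j,\delta\rho_j,0)$. Then $\zeta_0=0$, and $\zeta_1,\dots,\zeta_r$ are orthogonal with norm $R$.

For $j\in\mathscr I$ choose mutually orthogonal vectors $\kappa_j$ of norm $R$ in the factor $F$, all orthogonal to $F'$. Put $\kappa_j=0$ for $j\notin\mathscr I$. Define

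$$z_j=(j/r,0,0,0)+\zeta_j,\qquad \hat z_j=z_j+\sum_{i<j}\kappa_i,\qquad 0\le j\le r.$$

Both points lie in $V$ and satisfy (3.10) with $p=e_j$. In particular $f(z_j)=f(\hat z_j)=c_j$.

For $0\le j<r$, put $d_j=\hat z_{j+1}-\hat z_j$ and

$$\sigma_j=r(c_j-c_{j+1})\in[\tfrac12,1],\qquad s_j=\frac{\sigma_j}{r^2\|d_j\|^2},\qquad v_j=rs_jd_j.$$

Since $1\le r^2\|d_j\|^2\le1+3r\gamma$, we have

$$\tfrac13\le s_j\le1,\qquad 0\le\sigma_j-s_j\le3r\gamma,\qquad \|v_j\|\le1. \tag{3.14}$$

Let $u$ start at $\hat z_0=0$ and traverse the segments $[\hat z_j,\hat z_{j+1}]$ with velocities $v_j$. Each segment takes a time $1/(rs_j)\in[1/r,3/r]$. Thus $u$ is defined and $1$-Lipschitz on $[0,1]$.

Consider the affine functions $\psi_j(z)=c_j-\langle v_j,z-\hat z_j\rangle$. By construction,

$$\psi_j(\hat z_j)=\psi_j(z_j)=c_j,\qquad \psi_j(\hat z_{j+1})=c_{j+1},\qquad \psi_j(z_{j+1})=c_{j+1}+s_j\gamma\,\mathbf 1_{\mathscr I}(j). \tag{3.15}$$

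We claim that

$$\max\{\psi_j(z_l),\psi_j(\hat z_l)\}\le c_l-3\gamma,\qquad l\notin\{j,j+1\}. \tag{3.16}$$

Indeed, let $z\in\{z_l,\hat z_l\}$ and $k=l-j$. Orthogonality gives $\langle\zeta_{j+1}-\zeta_j,\zeta_l-\zeta_j\rangle\ge0$ and $\langle\kappa_j,z-\hat z_j\rangle\ge0$. Hence, by (3.14),

$$\psi_j(z)\le c_j-\frac{s_jk}r\le c_j-\frac{\sigma_jk}r+3\gamma|k|=c_l-\frac{k(k-1)}{4r^2}+3\gamma|k|.$$

Since $k(k-1)\ge|k|\ge1$ and $1/(4r^2)=6\gamma$, the claim follows.

*Step 5. A modification of $f$ that changes no answer.*

Both $E$-components of $v_j$ equal $\nu_j=rs_j\delta(\rho_{j+1}-\rho_j)$, and $S^*\nu_j=q\nu_j$. Put $\chi=(1+q^2)/(1-q^2)$ and

$$\beta_j=\chi\nu_j+\frac\gamma\delta A^*\xi_j,\qquad b_j=(0,\beta_j,-\beta_j,0)\in V^\perp,$$

$$\varphi_j=\psi_j-\langle b_j,\cdot\rangle,\qquad \tilde f=\max\{f,\varphi_0,\dots,\varphi_{r-1}\}.$$

We have $\chi=\coth(1/K)\le2K$, $\|\nu_j\|\le rR$ and $2q/(1-q^2)=1/\sinh(1/K)\le K$. Lemma 3.1 and (3.13) therefore give

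$$\|b_j\|\le2\sqrt2\,KrR+\frac{3\gamma}R\cdot\frac{2q}{1-q^2}\le6KrR\le2\Gamma. \tag{3.17}$$

We show that

$$\tilde f=f\quad\text{on }\mathscr Z. \tag{3.18}$$

It suffices to consider $z=(\theta,y',y'',\phi)\in\mathscr Z$ satisfying (3.10). Multiplying the $k$-th coordinate of $y'=qSy''+\delta p$ by $q^{-k}$ and summing, we get

$$A(y'-y'')=\delta p.$$

Put $z(p)=\sum_{l=1}^rp_lz_l\in V$. Then $z-z(p)=(0,qSy,y,\phi)$ for some $y\in E$, and $y'-y''=qSy-y$. Since $\phi\perp\kappa_j$ and $\langle\nu_j,qSy\rangle=q^2\langle\nu_j,y\rangle$,

$$\langle v_j,z-z(p)\rangle+\chi\langle\nu_j,y'-y''\rangle=\big(q^2+1+\chi(q^2-1)\big)\langle\nu_j,y\rangle=0.$$

Consequently

$$\varphi_j(z)=\psi_j(z(p))-\gamma\langle\xi_j,p\rangle.$$

The right side is affine in $p$. By (3.13), (3.15) and (3.16), it is at most $c_l$ at each vertex $p=e_l$ of $\Delta$. Hence $\varphi_j(z)\le f(z)$, which proves (3.18).

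Since $\tilde f\ge f$ everywhere, (3.18) shows that $(1,\delta e_r,0,0)$ minimizes $\tilde f$. It also shows that $J_{\partial\tilde f,\lambda}z=J_{\partial f,\lambda}z$ whenever the latter point lies in $\mathscr Z$. So all resolvents of $\partial\tilde f$ and $\partial f$ agree on each invariant subspace $\mathscr Z_v$ of Step 2.

By Lemma 2.4(b) and Proposition 2.2(a), the resolvents, semigroups and means of $\partial\tilde f^\Lambda$ and $\partial f^\Lambda$ agree there as well. Thus, on the pair

$$f_1=\tilde f^\Lambda,\qquad f_2=g^\Lambda,$$

the algorithm receives exactly the answers of Step 2, and its output lies in $\mathscr Z$.

*Step 6. The solution and the error.*

The segment $[\hat z_j,\hat z_{j+1}]$ lies in $V$, and $f$ is affine on it. By (3.15) and (3.16), on this segment $\varphi_i=\psi_i\le f$ for every $i$, with equality for $i=j$. Hence $\varphi_j$ is an affine minorant of $\tilde f$ touching it along the segment. At each point $z$ of the segment we therefore have

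$$-v_j-b_j\in\partial\tilde f(z),\qquad b_j\in V^\perp=\partial g(z).$$

By (3.17) both vectors have norm at most $\Lambda$. By Lemma 2.4(a) they belong to $\partial f_1(z)$ and $\partial f_2(z)$, respectively. Their sum is $-v_j$. So $u$ solves (1.1), with piecewise constant selections of norm at most $\Lambda$.

The first $\lfloor r/6\rfloor$ segments are completed by time $1/2$. By (3.12), at least $r/9$ of their indices lie in $\mathscr I$. For each such $j$, the component of $u(t)$ along $\kappa_j/R$ is nonnegative for all $t$ and equals $R$ for $t\ge1/2$. These directions are orthogonal to each other and to $\mathscr Z$. Hence both $u(1)$ and $\int_0^1u(s)\,ds$ are at distance at least

$$\frac R2\sqrt{\frac r9}\ge\frac1{30r}\ge c\min\{1,(\Gamma/n)^{2/3}\}$$

from the output. □

Let $\mathscr E_n$ be the infimum, over deterministic splitting algorithms with $n$ queries, of the worst error in approximating $u(\tau)$ on the class $\mathscr A(\tau,L,G)$.

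**Corollary 3.4.** *Let $\dim H=\infty$, $m\ge2$, $0<L\le mG$ and $n\ge1$. There are $c_m,C_m>0$, depending only on $m$, such that*

$$c_m\tau\min\{L,L^{1/3}(G/n)^{2/3}\}\le\mathscr E_n\le C_m\tau\min\{L,L^{1/3}(G/n)^{2/3}\}.$$

*For maximal monotone mappings whose values have norm at most $G$, the least worst-case error is of order $\tau Gn^{-2/3}$. The same is true for subdifferentials of $G$-Lipschitz convex functions. All these statements also hold for the mean $\frac1\tau\int_0^\tau u(s)\,ds$.*

*Proof.* If $\lfloor n/m\rfloor\ge mG/L$, apply Theorem 3.2 with $\lfloor n/m\rfloor$ steps. Otherwise $n\le2m^2G/L$, and the output $x$, whose error is at most $L\tau$, gives the upper bound.

For the lower bound, apply Theorem 3.3 with $\min\{L,G\}\ge L/m$ in place of $L$, and take $M_3=\dots=M_m=0$. The assertions on bounded mappings and convex functions are the case $L=mG$, by Proposition 2.3 and the form of the examples in Theorem 3.3. Both theorems cover the mean. □

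The last example shows that the classical formula does not attain this order.

**Example 3.5.** Let $H=\mathbb R^2$, $\tau=1$, $h=1/n$, $\alpha=n^{-1/2}$, and

$$f_1(s,y)=\max\{-\alpha s,y\},\qquad f_2(s,y)=\max\{0,-y\}.$$

Both functions are convex and $1$-Lipschitz. The origin minimizes their sum, so the solution starting there is constant.

For $0\le s\le\alpha$ we have $J_{\partial f_1,h}(s,0)=(s',-\alpha s')$, where $s'=(s+\alpha h)/(1+h)\le\alpha$. Then $J_{\partial f_2,h}(s',-\alpha s')=(s',0)$. The $n$-th product in (1.3) therefore has error

$$\alpha\big(1-(1+1/n)^{-n}\big)\ge\tfrac12n^{-1/2}.$$

**Remark 3.6.** The lower bound concerns deterministic algorithms in infinite dimension. We have not determined the optimal order for randomized algorithms or in a fixed finite dimension, nor the optimal dependence on $m$.
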